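\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Circ}{\mathcal{C}}
\newcommand{\Des}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\tout}{\theta^{\mathrm{out}}}
\newcommand{\twork}{\theta^{\mathrm{work}}}
\newcommand{\tcov}{\theta^{\mathrm{cov}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\begin{center}
{\LARGE\bf Sparse linear regression under restricted strong convexity is inherently sequential}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
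\end{center}

\begin{abstract}
Sparse linear regression can be solved at the minimax rate in polynomial time when the design has normalized columns and satisfies restricted strong convexity (RSC). Guarantees of rapid convergence also assume restricted smoothness (RSM), which plays no role in the statistical rate. We show that no choice of estimator or algorithm can dispense with this assumption, unless all computation can be parallelized. Our setting is the standard one, with exact sparsity, independent Gaussian noise, and RSC with constant curvature. Unless every polynomial-time computation has circuits of polylogarithmic depth, no estimator running in polylogarithmic parallel time is even consistent in this model, at sample sizes that exceed the needs of the Lasso by more than any polylogarithmic factor. We also determine the exact dependence on the RSM constant $\kappa$. Up to logarithmic factors, parallel time $\sqrt{\kappa}$ suffices for the minimax rate, and the exponent $1/2$ can be lowered if and only if the depth of every Boolean circuit can be reduced polynomially at a quasi-polynomial cost in size. The lower bounds rest on an encoding of circuits that is sound against signed perturbations, and on a covering argument that produces data from the regression model without knowledge of the regression vector.
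\end{abstract}

\section{Introduction}

A recurring hope in high-dimensional statistics is that the conditions that make a model easy to estimate also make it easy to fit. The standard test case is the recovery of an $s$-sparse vector $\theta^*\in\R^d$ from $n$ noisy linear measurements. If the columns of the design are normalized, and the design satisfies a restricted eigenvalue or restricted strong convexity (RSC) condition, then the Lasso has squared error of order $s\log d/n$~\cite{BRT,GB,NRWY}. This is the minimax rate~\cite{RWY11}. Agarwal, Negahban and Wainwright~\cite{ANW} proved that gradient methods reach this precision at a geometric rate. For that purpose they introduced a second condition, restricted smoothness (RSM), and their iteration count is proportional to its constant $\kappa$. They pointed out that the statistical theory has no use for RSM, and regarded it as indispensable for optimization. Later work has sharpened the rates in various settings, in particular by acceleration~\cite{LX,ORS,RBA}.

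The constant $\kappa$ is large whenever many covariates are correlated, and such correlations need not harm the statistical rate at all. It is therefore natural to ask whether the cost of a large $\kappa$ belongs to the statistical problem, or only to the methods used to solve it. One might hope to avoid it by preconditioning, by Newton or reweighted least-squares steps, by a trained network with few layers~\cite{GL}, or by an estimator unrelated to the Lasso. In classical dimensions this hope is justified. If $X^TX/n\succeq\gamma I$ for a constant $\gamma>0$, then thresholding the least-squares solution gives squared error $O(s\log d/n)$. Since linear systems can be solved in polylogarithmic parallel time~\cite{Csanky}, this estimator is fast for every value of $\kappa$.

Existing lower bounds do not settle the question when $n<d$. Oracle bounds~\cite{NY,Nem94,Sim,DEM} restrict the way in which an algorithm may look at the data. Hardness results for parallel computation, such as those for linear programming~\cite{DLR,KRR}, concern a prescribed optimization problem, and a statistician is free to solve a different one. The lower bound of Zhang, Wainwright and Jordan~\cite{ZWJ} does concern estimation. It applies to polynomial-time estimators with sparse output, and it relies on designs whose restricted eigenvalue is small (see also~\cite{LMW} for sparse optimization). Our designs have constant restricted curvature, so that estimation in polynomial time is not in doubt.

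This paper shows that the cost belongs to the statistical problem. We prove that any estimator with error below $1/2$, over all designs with constant RSC curvature and RSM constant $\kappa$, can be used to evaluate arbitrary Boolean circuits of depth about $\sqrt\kappa$. Two consequences follow under worst-case hypotheses on circuit depth. First, under RSC alone there is a gap between the risks attainable sequentially and in parallel: the error of the Lasso tends to zero, while that of every estimator running in polylogarithmic parallel time does not. Second, the parallel time needed for estimation scales as $\sqrt\kappa$, a rate that we match with an accelerated method. To our knowledge, these are the first lower bounds on parallel time that hold for all estimators in sparse regression under RSC.

Two obstacles must be overcome. The first is that RSC is a statement about all signed perturbations of $\theta^*$, whereas the usual encodings of logic gates in convex programs depend on nonnegativity. We construct an encoding for which a signed solution with the wrong output must have a very large $\ell_1$-norm. The idea of checking a circuit layer by layer through random low-dimensional views comes from interactive proofs~\cite{FL,GKR}, and Kalai, Raz and Regev~\cite{KRR} used a related proof system in a quasi-polynomial reduction to linear programming. The path structure that converts depth $T$ into condition number $T^2$, and the observation that a speed-up can be iterated, both appear in the work of Harrow, Hassidim and Lloyd~\cite{HHL} on quantum linear solvers.

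The second obstacle is statistical. RSC forces the response to carry information about every sparse direction, yet a reduction must generate the response without knowing $\theta^*$, which contains the whole computation. We resolve this by keeping the computation below the noise level, and by adding a few more nonzero coefficients that cancel its effect on the distribution of the data. This step is a form of soft covering~\cite{Wyner} with a sparse superposition code~\cite{JB}.

Section~\ref{SecBackground} specifies the statistical and computational models. Section~\ref{SecMain} states the results, and Section~\ref{SecProofs} proves them. The encoding and two shorter lemmas are established in the appendices.

\section{Background and problem formulation}
\label{SecBackground}

\subsection{Restricted strong convexity and smoothness}

We observe a design $X\in\R^{n\times d}$, with $n\le d$, together with
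\begin{equation}
\label{EqnModel}
y=X\theta^*+w,\qquad w\sim N(0,I_n).
\end{equation}
The regression vector belongs to the set $\Theta(s)$ of vectors with at most $s$ nonzero entries and Euclidean norm at most $2$. Let $\tau=c_0\log d/n$, where $c_0$ is a universal constant fixed after Lemma~\ref{LemGauss}.

\begin{definition}
For $\kappa\in[1,\infty]$, the class $\Des(n,d,\kappa)$ consists of the designs whose columns have Euclidean norm at most $4\sqrt n$, and which satisfy
\begin{equation}
\label{EqnRSCRSM}
\tfrac18\|\Delta\|_2^2-\tau\|\Delta\|_1^2\;\le\;\frac{\|X\Delta\|_2^2}{n}\;\le\;\kappa\|\Delta\|_2^2+\tau\|\Delta\|_1^2
\qquad\mbox{for all }\Delta\in\R^d .
\end{equation}
\end{definition}

The two inequalities are the RSC and RSM conditions of~\cite{ANW} for the least-squares loss, with their usual tolerance. Taking $\kappa=\infty$ drops RSM. Once $n\gtrsim s\log d$, the Lasso has squared error $O(s\log d/n)$ with high probability on all of $\Des(n,d,\infty)$~\cite{BRT,NRWY}.

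\subsection{Parallel estimators}

All circuits consist of NAND gates with fan-in two. The size of a circuit is its number of nodes, including the inputs. The symbols $\poly$ and $\polylog$ stand for fixed polynomials in the argument and in its logarithm.

\begin{definition}
An \emph{estimator} is a randomized circuit that reads binary digits of the entries of $(X,y)$ and writes a vector $\thetahat$ in fixed-point notation. Its \emph{time} is its depth. It is \emph{accurate at $(n,d,s,\kappa)$} if
\[
\Prob\big[\|\thetahat-\theta^*\|_2<1/2\big]\ge 3/4
\qquad\mbox{for all }X\in\Des(n,d,\kappa)\mbox{ and }\theta^*\in\Theta(s).
\]
A \emph{parallel estimator} is a family of estimators, indexed by the problem parameters, of size at most $\exp(\polylog d)$.
\end{definition}

The output need not be sparse, and need not minimize anything. Matrix products, thresholding, sorting and linear solves on numbers with polynomially many digits all take time $\polylog d$. A lower bound on time therefore bounds the number of iterations of any method assembled from these operations.

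\subsection{Two hypotheses on circuit depth}

The reductions below are unconditional. Since the Lasso runs in polynomial time, turning them into lower bounds requires the assumption that some polynomial-time computation resists parallelization. We use two versions of it, in which $\ell$ denotes the input length.

\begin{description}
\item[Hypothesis A.] Some language in $\mathsf P$ has no circuits of depth $\polylog\ell$.
\item[Hypothesis B.] For some $\delta>0$, some language in $\mathsf P$ has no circuits of size $\exp(\polylog\ell)$ and depth $O(\ell^\delta)$.
\end{description}

Hypothesis A is the non-uniform version of the conjecture that $\mathsf P$ is not contained in polylogarithmic space. Hypothesis B is stronger, but it does not single out any exponent. Refuting it by uniform circuits would place $\mathsf P$ in space $\ell^\delta$ for every $\delta>0$, which would go far beyond the square-root space simulation of Williams~\cite{Williams}.

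\section{Main results and some consequences}
\label{SecMain}

\subsection{Accurate estimators evaluate circuits}

Our main result converts an estimator into a circuit of nearly the same depth.

\begin{theorem}
\label{ThmMain}
There is a universal constant $c$ for which the following holds for all large $m$. Let $\Circ$ be a circuit with one output, size at most $2^m$ and depth $T\ge1$, and let $\alpha\in[1,2^m]$ be an integer. Then there are parameters $(n,d,s,\kappa)$ with
\begin{equation}
\label{EqnParams}
n=\alpha s,\qquad 2^m\le n\le d\le 2^{m^c},\qquad \kappa\le m^c\alpha^2T^2,
\end{equation}
such that any estimator of size $S$ and time $D$ that is accurate at $(n,d,s,\kappa)$ yields a deterministic circuit, equivalent to $\Circ$, of depth at most $D+m^c+c\log S$ and size at most $S^c2^{m^c}$.
\end{theorem}

\paragraph{Remarks:}
The theorem asks very little of the estimator, namely constant error at a bounded signal-to-noise ratio. The factor $\alpha$ is at our disposal. When it is a large power of $m$, the statistical precision $s\log d/n$ tends to zero and $\kappa\le T^2\polylog d$. Since $\Theta(s)$ lies in the $\ell_q$-ball $\{\sum_j|\theta_j|^q\le 2^qs^{1-q/2}\}$, the theorem also applies to estimators for the weakly sparse models of~\cite{ANW}.

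\subsection{A matching upper bound}

Accelerated methods accumulate additive errors, so the tolerance in~\eqref{EqnRSCRSM} needs some care. The next result shows that it causes no loss in sample size. The proof combines the scheme of Nesterov~\cite{Nes05} with shrinking $\ell_1$-balls, as in~\cite{ANWstoch}.

\begin{theorem}
\label{ThmUpper}
There is a universal constant $C$ and a parallel estimator, of size $\poly(d)$ and time $\sqrt\kappa\,\polylog d$, with the following property. If $n\ge Cs\log d$, then for all $X\in\Des(n,d,\kappa)$ and $\theta^*\in\Theta(s)$,
\[
\|\thetahat-\theta^*\|_2^2\le C\,\frac{s\log d}{n}\qquad\mbox{with probability at least }1-3/d .
\]
\end{theorem}

\subsection{Consequences for parallel estimation}

We first consider designs that satisfy only the conditions required by the statistical theory.

\begin{corollary}[RSC alone is not enough]
\label{CorGap}
There is a universal constant $c'>0$ such that, under Hypothesis A, every parallel estimator with time $\polylog d$ satisfies
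\[
\sup_{X\in\Des(n,d,\infty)}\;\sup_{\theta^*\in\Theta(s)}\E\|\thetahat-\theta^*\|_2^2\;\ge\;\frac1{16}
\]
for infinitely many triples $(n,d,s)$ with $s\log d/n\le\exp(-(\log d)^{c'})$.
\end{corollary}

Along the same triples, the squared error of the Lasso vanishes faster than any inverse power of $\log d$. The next corollary identifies the exponent of $\kappa$.

\begin{corollary}[The cost of restricted smoothness]
\label{CorExponent}
For any fixed $a\ge2$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] For some $\eta\in(0,1/2)$, there is a parallel estimator with time $\kappa^{1/2-\eta}\polylog d$ that is accurate whenever $d$ is large, $\kappa<\infty$ and $n\ge s(\log d)^a$.
\item[(b)] For some $\eta\in(0,1)$, every circuit of size $S$ and depth $T$ is equivalent to one of size $\exp(\polylog S)$ and depth $T^{1-\eta}\polylog S$.
\end{enumerate}
Under Hypothesis B both statements are false, so the exponent in Theorem~\ref{ThmUpper} is optimal.
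\end{corollary}

\subsection{Gaussian random designs}

As usual for fixed designs, the worst regression vector in Theorem~\ref{ThmMain} may depend on $X$. The gap of Corollary~\ref{CorGap} persists when $\theta^*$ is fixed first and the samples are i.i.d. Gaussian. Consider covariance matrices such that
\begin{equation}
\label{EqnPop}
\max_j\Sigma_{jj}\le9,\qquad
\Delta^T\Sigma\Delta\ge\tfrac14\|\Delta\|_2^2-\tfrac1n\|\Delta\|_1^2\quad\mbox{for all }\Delta\in\R^d .
\end{equation}
By Lemma~\ref{LemGauss} below, a design with i.i.d. $N(0,\Sigma)$ rows then lies in $\Des(n,d,\infty)$ with high probability when $n\gg\log d$.

\begin{theorem}
\label{ThmRandom}
Suppose that the rows of $X$ are i.i.d. $N(0,\Sigma)$, independently of the noise. Then Corollary~\ref{CorGap} holds with the supremum over $X$ replaced by a supremum over positive definite $\Sigma$ satisfying~\eqref{EqnPop}, even if the estimator is also given $\Sigma$.
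\end{theorem}

\section{Proofs}
\label{SecProofs}

In the proofs of the lower bounds, $x$ denotes the input of the circuit $\Circ$, and $o(1)$ refers to $m\to\infty$, uniformly in $\Circ$, $x$ and $\alpha$.

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{SecProofMain}

We use three lemmas. The first encodes the computation as a sparse solution of a linear system, with the output in a distinguished coordinate $u_0$. It is proved in Appendix~\ref{AppEncoding}.

\begin{lemma}[Encoding]
\label{LemEncoding}
Let $\Circ$ be as in Theorem~\ref{ThmMain}. There are integers $L=O(Tm^7)$ and $2^m\le N\le d_0\le2^{\poly(m)}$, a Euclidean space $\mathcal H$ and a vector $b\in\mathcal H$, none of which depends on $x$, and linear maps $A_x:\R\times\R^{d_0}\to\mathcal H$, with the following properties.
\begin{enumerate}
\item[(a)] We have $A_x(\Circ(x),u^*)=b$ for a vector $u^*=u^*(x)$ with exactly $LN$ nonzero entries, each equal to $N^{-1/2}$.
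\item[(b)] Every column of $A_x$ has squared norm at most $8$, and $\|A_x(0,u)\|\le4\|u\|_2$ for all $u$.
\item[(c)] For all $(u_0,u)\in\R\times\R^{d_0}$,
\[
|u_0|\le\sqrt{L+1}\,\|A_x(u_0,u)\|+4\cdot2^{-3m}N^{-1/2}\|u\|_1 .
\]
\item[(d)] Each column of $A_x$ depends on $x$ only through $\poly(m)$ parities of its bits.
\end{enumerate}
\end{lemma}

The second lemma shows that a sparse combination of extra columns can conceal a small shift of the response. Its proof is in Appendix~\ref{AppCover}.

\begin{lemma}[Covering]
\label{LemCover}
Let $n\ge7$, and let $\xi\in\R^n$ satisfy $\|\xi\|_2\le s_0/\sqrt n$. Independently for $a=1,\dots,s_0$, form $W_a\in\R^{n\times r}$ by drawing a standard Gaussian matrix and subtracting $\sqrt n\,\xi/s_0$ from a uniformly random column $i_a$. Let $w\sim N(0,I_n)$ be independent of these variables. Then the law of
\[
\Big(W_1,\dots,W_{s_0},\;\;\xi+n^{-1/2}\sum_{a=1}^{s_0}W_ae_{i_a}+w\Big)
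\]
is within $O(s_0/\sqrt r)$ in total variation of the law under which the matrices are independent and standard Gaussian, and the last component is an independent $N(0,(1+s_0/n)I_n)$ vector.
\end{lemma}

The third lemma is a known property of Gaussian designs (\cite[Lemma 6 and Proposition 1]{ANW}, following~\cite{RWY10}).

\begin{lemma}
\label{LemGauss}
There are universal constants $c_1,c_2$ such that, if $X$ has i.i.d. $N(0,\Sigma)$ rows and $\zeta=\max_j\Sigma_{jj}$, then with probability at least $1-c_2e^{-n/c_2}$,
\[
\tfrac12\Delta^T\Sigma\Delta-c_1\zeta\frac{\log d}{n}\|\Delta\|_1^2
\le\frac{\|X\Delta\|_2^2}{n}\le
2\Delta^T\Sigma\Delta+c_1\zeta\frac{\log d}{n}\|\Delta\|_1^2
\qquad\mbox{for all }\Delta\in\R^d.
\]
\end{lemma}

We fix $c_0=9c_1+1$ in the definition of $\tau$.

\paragraph{The covariance matrix:}
Set
\begin{equation}
\label{EqnChoice}
K=36\alpha^2L^2,\qquad s_0=KLN,\qquad s=3s_0,\qquad n=\alpha s,\qquad r=n^3,\qquad\kappa=52K .
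\end{equation}
Form a matrix $B$ with three kinds of columns:
\begin{itemize}
\item $L$ copies of the column of $A_x$ that multiplies $u_0$ (the \emph{output coordinates});
\item $K$ copies of each other column of $A_x$ (the \emph{work coordinates});
\item $s_0$ groups of $r$ zero columns (the \emph{cover coordinates}).
\end{itemize}
Thus $d=L+Kd_0+s_0r$, and~\eqref{EqnParams} holds. Let $\tout$ be the unit vector equal to $L^{-1/2}$ on the output coordinates and zero elsewhere, and define
\[
Q=I-\tout(\tout)^T,\qquad\Sigma=B^TB+Q .
\]
By Lemma~\ref{LemEncoding}(b), we have $\Sigma_{jj}\le9$ and $\|B\|_{\mathrm{op}}\le\sqrt{8L}+4\sqrt K\le5\sqrt K$. Hence $\|\Sigma\|_{\mathrm{op}}\le26K$.

For any $\Delta\in\R^d$ we have $B\Delta=A_x(u_0,u)$, where $(u_0,u)$ is obtained by summing $\Delta$ over the copies of each column. Here $u_0=\sqrt L\ip{\tout}{\Delta}$ and $\|u\|_1\le\|\Delta\|_1$. Squaring the inequality of Lemma~\ref{LemEncoding}(c) and dividing by $L$ gives
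\[
\ip{\tout}{\Delta}^2\le4\|B\Delta\|^2+\frac{32\cdot2^{-6m}}{LN}\|\Delta\|_1^2\le4\|B\Delta\|^2+\frac1n\|\Delta\|_1^2 .
\]
The last step holds for large $m$, because $n/(LN)=3\alpha K=O(2^{5m}m^{14})$. Adding $\|Q\Delta\|_2^2$ to both sides shows that $\Sigma$ satisfies~\eqref{EqnPop}. Lemma~\ref{LemEncoding}(c) with $u=0$ gives $B\tout\ne0$, so $\Sigma$ is positive definite.

\paragraph{The simulated data:}
Identify $\mathcal H$ with a coordinate space, independently of $x$. Let $G$ and $W$ be independent standard Gaussian matrices with $n$ rows, let $w\sim N(0,I_n)$ be independent of them, and define
\begin{equation}
\label{EqnSim}
X=GB+WQ,\qquad y=\sqrt L\,Gb+\sqrt{1+s_0/n}\;w .
\end{equation}
These formulas involve neither $u^*$ nor $\Circ(x)$. The rows of $X$ are i.i.d. $N(0,\Sigma)$. Lemma~\ref{LemGauss}, together with a chi-squared tail bound for each column, shows that $X\in\Des(n,d,\kappa)$ with probability $1-o(1)$.

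\paragraph{A nearby regression experiment:}
We now construct an experiment that follows the model~\eqref{EqnModel} exactly, and whose data have nearly the law~\eqref{EqnSim}. Let $\twork$ take the value $\sqrt L\,u_j^*/K$ on each of the $K$ copies of column $j$, and vanish off the work coordinates. It has $s_0$ nonzero entries, and
\[
\|\twork\|_2=L/\sqrt K=1/(6\alpha).
\]
Draw $G$, and the output and work columns of $W$, as before. The vector $\xi=W\twork$ then satisfies
\[
\|\xi\|_2\le2\sqrt n/(6\alpha)=s_0/\sqrt n
\]
with probability $1-o(1)$. Given $\xi$, draw the $s_0$ groups of cover columns of $W$ as in Lemma~\ref{LemCover}. Let $\tcov$ equal $n^{-1/2}$ at the selected column of each group, and zero elsewhere. Finally, set
\[
\theta^*=\Circ(x)\,\tout+\twork+\tcov,\qquad X=GB+WQ,\qquad y=X\theta^*+w,
\]
where $w\sim N(0,I_n)$ is independent of $(X,\theta^*)$.

The vector $\theta^*$ has at most $L+2s_0\le s$ nonzero entries and squared norm at most $1+\frac1{36}+\frac13$, so it belongs to $\Theta(s)$. By Lemma~\ref{LemEncoding}(a) we have $B\theta^*=\sqrt L\,b$, and clearly $Q\theta^*=\twork+\tcov$. Therefore
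\[
y=\sqrt L\,Gb+\big(\xi+W\tcov+w\big).
\]
Condition on $G$ and on the output and work columns of $W$, and apply Lemma~\ref{LemCover}. It follows that the laws of $(X,y)$ in this experiment and in~\eqref{EqnSim} are within $o(1)+O(s_0/\sqrt r)=o(1)$ in total variation. In particular, $X\in\Des(n,d,\kappa)$ with probability $1-o(1)$ in this experiment as well.

Conditioning on $(X,\theta^*)$, we see that an accurate estimator has error below $1/2$ with probability at least $3/4-o(1)$. Since $\ip{\tout}{\theta^*}=\Circ(x)$, the bit
\begin{equation}
\label{EqnDecide}
\mathbf 1\big\{\ip{\tout}{\thetahat}>1/2\big\}
\end{equation}
equals $\Circ(x)$ on that event. By the bound on total variation, it also equals $\Circ(x)$ with probability at least $2/3$ when the estimator is run on the simulated data~\eqref{EqnSim}.

\paragraph{From the estimator to a circuit:}
We remove the randomness by Adleman's argument~\cite{Adleman}. The input $x$ has at most $2^m$ bits. A majority vote over $O(2^m)$ independent repetitions is therefore correct for all $x$ simultaneously with positive probability. Fix values of $(G,W,w)$, and of the coins of the estimator, in every repetition so that this event occurs.

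The response $y$ is now a constant. By Lemma~\ref{LemEncoding}(d), each digit of each entry of $X$ is a function of $\poly(m)$ parities of $x$. It can be computed exactly by evaluating these parities and consulting a table, in depth $\poly(m)$ and size $2^{\poly(m)}$. The test~\eqref{EqnDecide} compares a sum of $L$ numbers, each having at most $S$ digits, with a constant. Together with the majority vote, it takes depth $\poly(m)+O(\log S)$. The resulting circuit has the stated depth and size. \qed

\subsection{Proof of Theorem~\ref{ThmUpper}}

By column normalization we may assume that $\kappa\le16d$. Write $f(\theta)=\frac1{2n}\|y-X\theta\|_2^2$ and $\lambda=\sqrt{\log d/n}$. With probability at least $1-3/d$ we have $\|X^Tw/n\|_\infty\le8\lambda$ and $\|w\|_\infty\le d$, and we work on this event. The following lemma is proved in Appendix~\ref{AppAccel}.

\begin{lemma}
\label{LemAccel}
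Let $X\in\Des(n,d,\kappa)$, and suppose that $\kappa$, $t$, $R$, $\|\theta^0\|_1$ and $\|y\|_\infty$ are at most $\poly(d)$. Let $\mathcal K$ be the $\ell_1$-ball of radius $R$ around $\theta^0$. In time $t\polylog d$ and size $\poly(d)$, one can compute $\theta\in\mathcal K$ such that
\[
f(\theta)-f(\theta')\le\frac4{t^2}\Big(\kappa\|\theta'-\theta^0\|_2^2+2e\tau R^2\log d\Big)+d^{-2}\qquad\mbox{for all }\theta'\in\mathcal K .
\]
\end{lemma}

Suppose that $\theta^0$ is $s$-sparse and $\|\theta^0-\theta^*\|_2\le\varrho$, where $\varrho^2\ge Cs\lambda^2$. Then $\theta^*\in\mathcal K$ for $R=\sqrt{2s}\,\varrho$. Since $\tau s\le c_0/C$, Lemma~\ref{LemAccel} with $t=O(\sqrt{\kappa+\log d})$ gives $f(\theta)-f(\theta^*)\le10^{-3}\varrho^2$. The error $\Delta=\theta-\theta^*$ satisfies $\|\Delta\|_1\le2R$ and
\[
\frac{\|X\Delta\|_2^2}{2n}=f(\theta)-f(\theta^*)+\ip{X^Tw/n}{\Delta}.
\]
Hence RSC yields, for a large enough constant $C$,
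\[
\tfrac1{16}\|\Delta\|_2^2\le4\tau s\varrho^2+10^{-3}\varrho^2+16\sqrt{2s}\,\lambda\varrho\le\varrho^2/256 .
\]
Keeping the $s$ largest entries of $\theta$ at most doubles its distance to $\theta^*$. This produces an $s$-sparse vector within $\varrho/2$ of $\theta^*$. We start from $\theta^0=0$ and $\varrho=2$, and halve $\varrho$ until $\varrho^2<Cs\lambda^2$, which takes $O(\log n)$ stages. \qed

\subsection{Proofs of Corollaries~\ref{CorGap} and~\ref{CorExponent}}

For Corollary~\ref{CorGap}, take $c'=1/(2c)$ and suppose that the conclusion fails. By Markov's inequality, the estimator is accurate at $(n,d,s,\infty)$ for all but finitely many triples with $s\log d/n\le\exp(-(\log d)^{c'})$. A language in $\mathsf P$ has circuits of size at most $2^m$ with $m=\Theta(\log\ell)$. Apply Theorem~\ref{ThmMain} to them with $\alpha=2^m$. For large $m$,
\[
s\log d/n\le m^c2^{-m}\le e^{-\sqrt m}\le\exp(-(\log d)^{c'}).
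\]
The language therefore has circuits of depth $\poly(m)=\polylog\ell$, which contradicts Hypothesis A.

For Corollary~\ref{CorExponent}, assume (a), and apply Theorem~\ref{ThmMain} to each output bit of the circuit with $m=\Theta(\log S)$ and $\alpha=\lceil m^{ca}\rceil$. Then $n\ge s(\log d)^a$ and $\kappa\le T^2\poly(m)$. The new circuit has depth $T^{1-2\eta}\poly(m)$ and size $2^{\poly(m)}$, which proves (b). Conversely, applying (b) to the estimator of Theorem~\ref{ThmUpper} gives (a).

Finally, statement (b) may be applied $j$ times in succession, for any fixed $j$. The size remains $\exp(\polylog S)$, and the depth becomes $T^{(1-\eta)^j}\polylog S$. Every language in $\mathsf P$ then has circuits of size $\exp(\polylog\ell)$ and depth $O(\ell^\delta)$ for every $\delta>0$, which contradicts Hypothesis B. \qed

\subsection{Proof of Theorem~\ref{ThmRandom}}

We modify the construction of Section~\ref{SecProofMain}. Take $K=3\alpha L^2$, and define $s_0,s,n,r$ by~\eqref{EqnChoice}. Omit the cover coordinates, and replace each work column of $B$ by a group of $r$ identical columns. The proof that $\Sigma$ is positive definite and satisfies~\eqref{EqnPop} is unchanged.

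For each $j$ with $u_j^*\ne0$, choose one coordinate uniformly at random from each of the $K$ groups of copies of column $j$. Give it the value $\sqrt L\,u_j^*/K$, which now equals $n^{-1/2}$. Call the resulting vector $\twork$, and let $\theta^*=\Circ(x)\tout+\twork\in\Theta(s)$. This vector is independent of $X=GB+WQ$, and
\[
X\theta^*+w=\sqrt L\,Gb+\big(W\twork+w\big).
\]
Apply Lemma~\ref{LemCover}, with $\xi=0$, to the $s_0$ groups of columns of $W$ that meet the support of $\twork$. It shows that the data are within $o(1)$ in total variation of~\eqref{EqnSim}.

An estimator with risk below $1/16$ for every fixed $\theta^*$ also has risk below $1/16$ under this mixture. So the bit~\eqref{EqnDecide} equals $\Circ(x)$ with probability at least $2/3$ on the simulated data. Each entry of $\Sigma$ depends on two columns of $A_x$, and hence on $\poly(m)$ parities of $x$. We conclude as in the proofs of Theorem~\ref{ThmMain} and Corollary~\ref{CorGap}. \qed

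\section{Discussion}

The two restricted conditions of~\cite{ANW} control different resources. RSC makes the minimax rate attainable in polynomial time. Under Hypothesis B, the RSM constant determines how much of that computation must be sequential, for every estimator. The phenomenon is specific to restricted curvature, since it disappears when the loss is globally strongly convex.

Several questions remain. Our reduction has quasi-polynomial size, so it does not exclude running times with a factor $d^{o(1)}$. The exponent $1/2$ is established for sample sizes within polylogarithmic factors of $s\log d$, and our bound weakens linearly in $n/s$ beyond that range. We do not know the exact trade-off between samples and parallel time. It would also be interesting to treat prediction error, noiseless recovery, and Gaussian designs whose covariance is unknown but has its smallest eigenvalue bounded below.

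\appendix

\section{Proof of Lemma~\ref{LemEncoding}}
\label{AppEncoding}

We first rewrite the circuit as a program on tensors. We then show that each instruction can be carried out on a short sketch of the state, and that one kind of sketch can be exchanged for another in small steps. The matrix $A_x$ tests consecutive sketches for consistency in the Fourier domain. Until Section~\ref{AppMatrix}, linear algebra is over $\F$.

\subsection{Register programs}

Let $M=5m$. A \emph{register} holds a tensor $v:\{0,1\}^M\to\F$, whose $M$ arguments we call \emph{sites}. A \emph{state} is a list $V=(v_1,\dots,v_J)$ of registers, and $\mathcal V$ denotes the vector space of states. We allow three instructions, in which the target $i$ differs from the sources $i',i''$:
\begin{enumerate}
\item[(I1)] add to $v_i$ a tensor whose entries are affine functions of $x$;
\item[(I2)] add to $v_i$ the tensor $Ev_{i'}$, where $E$ is a linear map acting on two adjacent sites;
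\item[(I3)] for some $j$, add $v_{i'}(a,0)\,v_{i''}(0,a')$ to $v_i(a,a')$, for all $a\in\{0,1\}^j$ and $a'\in\{0,1\}^{M-j}$.
\end{enumerate}
Each instruction is its own inverse. Let $V^\sharp$ be the state whose only nonzero entry is $v_1(0,\dots,0)=1$.

\begin{lemma}
\label{LemProgram}
There is a program with $J=O(m^2)$ registers and $O(Tm^2)$ instructions that takes the zero state to $\Circ(x)V^\sharp$.
\end{lemma}

\begin{proof}
A tensor on a subset of the sites is stored by letting it vanish unless all other arguments are zero. Instruction (I3) then forms tensor products. Instruction (I2) can copy a tensor, swap two adjacent sites, or contract two adjacent sites. Any rearrangement and contraction of sites thus takes $O(m^2)$ instructions, each writing to a fresh register.

Label the nodes of $\Circ$ by elements of $\{0,1\}^m$. Let $p_t(g)$ be the value of node $g$ if its depth is at most $t$, and zero otherwise. The tensor $p_0$ is loaded into a main register by (I1). Let $\gamma_t(g)$ indicate the gates of depth exactly $t$, and let $\omega_t(g,g',g'')$ indicate that such a gate $g$ has the ordered pair of inputs $(g',g'')$. Define
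\[
\Phi_t(p)(g)=\gamma_t(g)+\sum_{g',g''}\omega_t(g,g',g'')\,p(g')\,p(g'').
\]
Then $p_t=p_{t-1}+\Phi_t(p_{t-1})$. Moreover $\Phi_t(p_t)=\Phi_t(p_{t-1})$, because $\Phi_t$ reads only nodes of depth less than $t$.

Given a register holding $p$, we can compute $\Phi_t(p)$ in $O(m^2)$ scratch registers, by forming $p\otimes p\otimes\omega_t$, contracting, and adding $\gamma_t$. We add the result to a buffer register, and clear the scratch registers by repeating their instructions in reverse order, as in Bennett~\cite{Bennett}. To pass from $p_{t-1}$ to $p_t$, we run this procedure, add the buffer to the main register, and run the procedure again, which clears the buffer.

At the end we contract $p_T$ with the indicator of the output node, and add the result to $v_1$, which has not been used so far. We then repeat all earlier instructions in reverse order.
\end{proof}

\subsection{Sketches}

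We use recursive sketches in tensor-train form~\cite{Oseledets}, with one coordinate kept exact. Let $\rho=6m$. Let $\Gamma_1,\dots,\Gamma_M$ be independent $\rho\times2\rho$ matrices whose first row is $e_1^T$ and whose other entries are uniform. Define $\mathsf L_j\in\F^{\rho\times2^j}$ by
\[
\mathsf L_0=e_1,\qquad \mathsf L_j=\Gamma_j(\mathsf L_{j-1}\otimes I_2).
\]
This map compresses the first $j$ sites. By induction, its first row reads the entry at $(0,\dots,0)$. Using independent matrices, define $\mathsf R_j$ in the same way to compress the last $j$ sites, starting from site $M$. Let $z$ denote all the random bits involved.

A \emph{window} is a pair $(j,\beta)$ with $\beta\in\{0,1,2\}$ and $0\le j\le M-\beta$. Its sketch $P_z:\mathcal V\to\F^k$ applies
\[
\mathsf L_j\otimes I_{2^\beta}\otimes\mathsf R_{M-j-\beta}
\]
to every register. Here $k=2^\beta J\rho^2=O(m^4)$.

\begin{lemma}
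\label{LemLocal}
For each instruction $V\mapsto V'$ there is a window, and for each $z$ a permutation $\Pi_z$ of $\F^k$, such that $P_zV'=\Pi_z(P_zV)$ for all $V$. The permutation depends on $x$ through at most $k$ parities.
\end{lemma}

\begin{proof}
For (I1), use any window, and translate by the sketch of the added tensor. For (I2), leave the two sites uncompressed, and apply the same instruction to the sketch. For (I3), use the window $(j,0)$. Viewing $v_i$ as a $2^j\times2^{M-j}$ matrix, its sketch is $h_i=\mathsf L_jv_i\mathsf R_{M-j}^T$. The first column of $h_{i'}$ is $\mathsf L_jv_{i'}(\cdot,0)$, and the first row of $h_{i''}$ is $v_{i''}(0,\cdot)\mathsf R_{M-j}^T$. Adding their product to $h_i$ gives the sketch of the new state. All three maps are involutions.
\end{proof}

\subsection{Moving the window}

For a probability law $\nu$ on $\F^k$, write $\widehat\nu(h)=\E_{q\sim\nu}(-1)^{\ip qh}$. Set $\varepsilon=2^{1-\rho/2}=2\cdot2^{-3m}$, and call $\nu$ \emph{admissible} if
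\begin{equation}
\label{EqnAdmissible}
\max_q\nu(q)\le4\cdot2^{-k}\qquad\mbox{and}\qquad\max_{h\ne0}|\widehat\nu(h)|\le\varepsilon .
\end{equation}
The first condition will bound the operator norm of $A_x$. The second, a small-bias condition~\cite{NN}, will give part (c) of Lemma~\ref{LemEncoding}. Uniform laws are admissible, and so is the product of a uniform law and an admissible law.

\begin{lemma}
\label{LemRank}
For $i\ge\rho$, the uniform law on the $i\times i$ matrices of rank $i$ is admissible. The same holds for rank $i-1$.
\end{lemma}

\begin{proof}
The fraction of matrices of rank $i$ is $\prod_{j=1}^i(1-2^{-j})>1/4$. The fraction of rank $i-1$ is $2(1-2^{-i})$ times as large. This proves the first condition, and Parseval's identity then gives $\sum_{h\ne0}\widehat\nu(h)^2\le3$. Both laws are invariant under left multiplication by invertible matrices, so $\widehat\nu$ is constant on the orbits of this action. The orbit of a nonzero matrix has at least $2^i-1$ elements. Hence $\widehat\nu(h)^2\le3/(2^i-1)\le\varepsilon^2$ for $h\ne0$.
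\end{proof}

A \emph{link} consists of linear maps $P_z:\mathcal V\to\F^k$, indexed by a uniformly random bit string $z$, and two admissible laws $\nu^-,\nu^+$ on $\F^k$. It \emph{joins $\mu^-$ to $\mu^+$}, where $\mu^\pm$ is the law of $P_z^Tq\in\mathcal V$ when $q\sim\nu^\pm$ is independent of $z$. Exchanging $\nu^-$ and $\nu^+$ reverses a link. The \emph{law of a window} is the law of $P_z^Tq$, where $P_z$ is its sketch and $q$ is uniform.

\begin{lemma}
\label{LemMove}
The laws of any two windows are joined by a chain of $O(m^5)$ links. In each link, $k$ and the length of $z$ are at most $\poly(m)$.
\end{lemma}

\begin{proof}
For $\beta\ge1$, we join $(j+1,\beta-1)$ to $(j,\beta)$ by $O(m^4)$ links. By symmetry the same holds for $(j,\beta-1)$ and $(j,\beta)$. Any two windows are connected by $O(m)$ such moves and their reverses.

Let $P_z$ be the sketch of the window $(j,\beta)$. Arrange its $k$ outputs as a $2\rho\times a$ matrix, with rows indexed by the output of $\mathsf L_j$ and by site $j+1$. The sketch of the window $(j+1,\beta-1)$ is then $V\mapsto\Gamma_{j+1}(P_zV)$. Let $\pi_i$ be the law of
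\[
e_1g^T+UU',\qquad\mbox{where }g\in\F^a,\; U\in\F^{2\rho\times i},\;U'\in\F^{i\times a}
\]
are independent and uniform. Let $\mu^{(i)}$ be the law of $P_z^Tq$ for $q\sim\pi_i$. If $q'$ is a uniform $\rho\times a$ matrix, then $\Gamma_{j+1}^Tq'\sim\pi_{\rho-1}$. So the law of the window $(j+1,\beta-1)$ is $\mu^{(\rho-1)}$.

For $i=\rho,\dots,k$, consider the link with random string $(z,U,U')$ whose transposed map is
\[
(g,H)\;\longmapsto\;P_z^T\big(e_1g^T+UHU'\big),\qquad (g,H)\in\F^a\times\F^{i\times i}.
\]
Under both $\nu^-$ and $\nu^+$, let $g$ be uniform and independent of $H$. Let $H$ be uniform of rank $i-1$ under $\nu^-$, and uniform of rank $i$ under $\nu^+$. These laws are admissible by Lemma~\ref{LemRank}. A matrix $H$ of rank $i'$ factors as $H_1H_2$, where $H_1$ has $i'$ independent columns and $H_2$ has $i'$ independent rows. The matrices $UH_1$ and $H_2U'$ are then independent and uniform. Hence this link joins $\mu^{(i-1)}$ to $\mu^{(i)}$.

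The matrix $UU'$ is a sum of $i$ independent outer products of uniform vectors. Each has Fourier coefficient $2^{-\operatorname{rank}(h)}$ at $h$. Thus $|\widehat\pi_k(h)|\le2^{-k}$ for $h\ne0$, and Fourier inversion gives $\max_q\pi_k(q)\le2\cdot2^{-k}$. So $\pi_k$ is admissible. A last link, with the maps $P_z$, with $\nu^-=\pi_k$ and with $\nu^+$ uniform, joins $\mu^{(k)}$ to the law of the window $(j,\beta)$.
\end{proof}

\subsection{The linear system}
\label{AppMatrix}

For each instruction of the program in Lemma~\ref{LemProgram}, take the link formed by the sketch in Lemma~\ref{LemLocal} and two uniform laws, and attach to it the permutations $\Pi_z$. Between consecutive instructions, insert the links of Lemma~\ref{LemMove}, with identity permutations. Pad the random strings with unused bits so that they all range over one set $Z$, of size $N$ with $2^m\le N\le2^{\poly(m)}$.

We obtain $L=O(Tm^7)$ links $(P_{t,z},\nu_t^-,\nu_t^+)$, of dimensions $k_t\le\poly(m)$, such that link $t$ joins a law $\mu_{t-1}$ to a law $\mu_t$. Only the permutations $\Pi_{t,z}$ depend on $x$. Let $V_t$ be the state of the program after the first $t$ links. Then
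\begin{equation}
\label{EqnStates}
V_0=0,\qquad V_L=\Circ(x)V^\sharp,\qquad P_{t,z}V_t=\Pi_{t,z}(P_{t,z}V_{t-1}).
\end{equation}
For $\lambda\in\mathcal V$, define $\varphi_t(\lambda)=(-1)^{\ip\lambda{V_t}}$ and $\chi(\lambda)=(-1)^{\ip\lambda{V^\sharp}}$. Every window sketch of $V^\sharp$ has an entry equal to one, and $\mu_L$ is the law of a window. Hence $\chi$ has mean zero under $\mu_L$. In $L^2(\mu_L)$ we therefore have
\begin{equation}
\label{EqnEnd}
\varphi_L=1+\Circ(x)(\chi-1),\qquad|\ip{\varphi_L}{\chi-1}|=1 .
\end{equation}

The unknowns are a real number $u_0$ and a list $u=(u_1,\dots,u_L)$ of functions $u_t:Z\times\F^{k_t}\to\R$. Thus $d_0=N\sum_t2^{k_t}$. Define $D_t^-u_t\in L^2(\mu_{t-1})$ and $D_t^+u_t\in L^2(\mu_t)$ by
\begin{align*}
(D_t^-u_t)(\lambda)&=\sqrt N\;\E_{z,\,q\sim\nu_t^-}\Big[\sum_hu_t(z,h)(-1)^{\ip qh}\;\Big|\;P_{t,z}^Tq=\lambda\Big],\\
(D_t^+u_t)(\lambda)&=\sqrt N\;\E_{z,\,q\sim\nu_t^+}\Big[\sum_hu_t(z,h)(-1)^{\ip q{\Pi_{t,z}(h)}}\;\Big|\;P_{t,z}^Tq=\lambda\Big].
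\end{align*}
Let $\mathcal H=\bigoplus_{t=0}^LL^2(\mu_t)$, and let $A_x(u_0,u)=(F_0,\dots,F_L)$, where
\[
F_0=D_1^-u_1,\qquad F_t=D_{t+1}^-u_{t+1}-D_t^+u_t\quad(0<t<L),\qquad F_L=u_0(\chi-1)-D_L^+u_L .
\]
Let $b=(1,0,\dots,0,-1)$, whose components are constant functions. It remains to check the four claims of Lemma~\ref{LemEncoding}.

\paragraph{Part (a):}
Take $u_t^*(z,h)=N^{-1/2}\,\mathbf 1\{h=P_{t,z}V_{t-1}\}$. By~\eqref{EqnStates}, we have $D_t^-u_t^*=\varphi_{t-1}$ and $D_t^+u_t^*=\varphi_t$. Since $\varphi_0=1$, the claim follows from~\eqref{EqnEnd}.

\paragraph{Part (b):}
Conditional expectation is a contraction in $L^2$. The first condition in~\eqref{EqnAdmissible} and Parseval's identity therefore give $\|D_t^\pm u_t\|\le2\|u_t\|_2$. Each $u_t$ enters two components of $A_x$, once through $D_t^-$ and once through $D_t^+$. This gives both bounds for the columns indexed by $u$. The remaining column has squared norm $\|\chi-1\|^2=2$.

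\paragraph{Part (c):}
Fix $t$, and write $h_z=P_{t,z}V_{t-1}$. From the definitions and~\eqref{EqnStates},
\begin{align*}
\ip{\varphi_{t-1}}{D_t^-u_t}&=N^{-1/2}\sum_{z,h}u_t(z,h)\;\widehat{\nu_t^-}(h+h_z),\\
\ip{\varphi_t}{D_t^+u_t}&=N^{-1/2}\sum_{z,h}u_t(z,h)\;\widehat{\nu_t^+}\big(\Pi_{t,z}(h)+\Pi_{t,z}(h_z)\big).
\end{align*}
Both Fourier coefficients equal one when $h=h_z$. Otherwise both are at most $\varepsilon$ in absolute value, since $\Pi_{t,z}$ is injective. The two sums thus differ by at most $2\varepsilon N^{-1/2}\|u_t\|_1$, whatever the signs of the entries of $u_t$. Summing over $t$ gives
\[
\Big|\sum_{t=0}^L\ip{\varphi_t}{F_t}-u_0\ip{\varphi_L}{\chi-1}\Big|\le2\varepsilon N^{-1/2}\|u\|_1 .
\]
Each $\varphi_t$ is a unit vector, so the sum on the left is at most $\sqrt{L+1}\,\|A_x(u_0,u)\|$ in absolute value. The claim now follows from~\eqref{EqnEnd}.

\paragraph{Part (d):}
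The column indexed by $(t,z,h)$ depends on $x$ only through $\Pi_{t,z}$, and the column of $u_0$ does not depend on $x$. Lemma~\ref{LemLocal} completes the proof. \qed

\section{Proof of Lemma~\ref{LemCover}}
\label{AppCover}

Let $\delta=\sqrt n\,\xi/s_0$, so that $\|\delta\|_2\le1$. Write the selected column of $W_a$ as $g_a-\delta$, with $g_a\sim N(0,I_n)$. The last component in the lemma equals $n^{-1/2}\sum_ag_a+w$.

Consider first a single pair $(W_1,Y)$, with $Y=n^{-1/2}g_1+w$. We compare its law with the null law, under which $Y$ has the same marginal and $W_1$ is an independent standard Gaussian matrix. Given $Y$ and $i_1$, the selected column has law
\[
N\Big(\mu_Y,\frac n{n+1}I_n\Big),\qquad\mu_Y=\frac{\sqrt n}{n+1}Y-\delta .
\]
Let $\Lambda_Y$ be its density with respect to $N(0,I_n)$. The likelihood ratio of the pair is $\frac1r\sum_{i=1}^r\Lambda_Y(W_1e_i)$. Under the null law and given $Y$, the summands are i.i.d. with mean one. A Gaussian integral gives
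\[
\E[\Lambda_Y^2\mid Y]=\Big(1-\frac1{(n+1)^2}\Big)^{-n/2}\exp\Big(\frac{n+1}{n+2}\|\mu_Y\|_2^2\Big)\le2\exp\big(\|\mu_Y\|_2^2\big).
\]
We have $\|\mu_Y\|_2^2\le2+\frac2{n+1}\cdot\frac n{n+1}\|Y\|_2^2$, and $\frac n{n+1}\|Y\|_2^2$ is chi-squared with $n$ degrees of freedom. Hence, for $n\ge7$,
\[
\E[\Lambda_Y^2]\le2e^2\Big(1-\frac4{n+1}\Big)^{-n/2}\le2e^6 .
\]
The likelihood ratio thus has variance $O(1/r)$, and the two laws are within $O(r^{-1/2})$ in total variation.

Now replace the matrices $W_a$, one at a time, by standard Gaussian matrices independent of everything else, leaving the last component unchanged. At step $a$, the whole tuple is a function of the pair $(W_a,\,n^{-1/2}g_a+w)$ and of variables independent of this pair. Each step therefore changes the law by $O(r^{-1/2})$, and there are $s_0$ steps. \qed

\section{Proof of Lemma~\ref{LemAccel}}
\label{AppAccel}

Translate so that $\theta^0=0$, and define the norm $\tnorm\Delta^2=\kappa\|\Delta\|_2^2+\tau\|\Delta\|_1^2$. RSM says exactly that $f$ is $1$-smooth in this norm. With $p=1+1/\log d$, set
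\[
\Psi_0(v)=\kappa\|v\|_2^2+2e\tau R^{2-p}\log d\;\sum_j|v_j|^p .
\]
On $\mathcal K$ we have $\sum_j|v_j|^{2-p}\le d^{p-1}R^{2-p}=eR^{2-p}$. By the Cauchy--Schwarz inequality, it follows that $\sum_j|v_j|^{p-2}\Delta_j^2\ge\|\Delta\|_1^2/(eR^{2-p})$. So $\Psi_0$ is $2$-strongly convex on $\mathcal K$ with respect to $\tnorm\cdot$. Also, $\Psi_0(v)\le\kappa\|v\|_2^2+2e\tau R^2\log d$ on $\mathcal K$.

Let $a_i=i/2$ and $S_i=i(i+1)/4$, so that $S_i=S_{i-1}+a_i$ and $a_i^2\le S_i$. Start from $v_0=\theta_0=0$. At step $i$, let $\ell_i$ be the tangent affine function of $f$ at $(S_{i-1}\theta_{i-1}+a_iv_{i-1})/S_i$, and put $\Psi_i=\Psi_{i-1}+a_i\ell_i$. Choose $v_i\in\mathcal K$ with $\Psi_i(v_i)\le\min_{\mathcal K}\Psi_i+\delta$, and set $\theta_i=(S_{i-1}\theta_{i-1}+a_iv_i)/S_i$. Smoothness and convexity of $f$ give
\[
S_if(\theta_i)\le S_{i-1}f(\theta_{i-1})+a_i\ell_i(v_i)+\tfrac12\tnorm{v_i-v_{i-1}}^2 .
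\]
Strong convexity of $\Psi_{i-1}$, applied at the midpoint of $v_{i-1}$ and $v_i$, gives
\[
\tfrac12\tnorm{v_i-v_{i-1}}^2\le\Psi_{i-1}(v_i)-\Psi_{i-1}(v_{i-1})+2\delta .
\]
Summing over $i\le t$, we obtain for every $\theta'\in\mathcal K$
\[
S_tf(\theta_t)\le\Psi_t(v_t)+2t\delta\le S_tf(\theta')+\Psi_0(\theta')+3t\delta .
\]
The stated bound follows with $\delta=d^{-2}/24$.

It remains to compute $v_i$ in time $\polylog d$. The function $\Psi_i$ is a sum of functions of one coordinate, each with Lipschitz constant $\poly(d)$. Restrict the coordinates to a grid of mesh $R/\poly(d)$. Rounding toward zero preserves membership in $\mathcal K$, so a fine enough grid changes the minimum by at most $\delta/2$. Place the coordinates at the leaves of a balanced binary tree. At each node, tabulate the least cost for each of the $\poly(d)$ possible $\ell_1$-budgets, by minimizing in parallel over the splits of that budget between its two children. This takes time $\polylog d$ and size $\poly(d)$, as does the gradient. All quantities are polynomially bounded, and errors enter the displayed inequalities additively. It therefore suffices to read the data, and to evaluate the costs, to $O(\log d)$ digits. \qed

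\end{document}
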